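# Tight Bounds for Minimum-Cost Shortest-Path Interdiction on Trees with Weighted $l_\infty$ Norm and Uncertain Upgrade Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Li solved the minimum-cost shortest-path interdiction problem on trees with the weighted $l_\infty$ norm, and its double interdiction variant, in $O(n\log n)$ time. They proposed studying robust variants with uncertain upgrade costs. We determine when the logarithmic factor is needed in the unit-cost arithmetic model. With known costs, both problems can be solved in $O(n)$ time. Now suppose that the costs of $k$ edges lie in given intervals and that the maximum regret is minimized. On trees with $n$ edges and height at most $h$, the worst-case complexity is then $\Theta(n\log(\min\{k,h\}+2))$ for single interdiction and $\Theta(n\log(k+2))$ for double interdiction. The algorithms are deterministic. The lower bounds are proved for computation trees and use no complexity hypothesis. The bound for double interdiction holds on every tree, even for randomized algorithms. We give two further examples for $2\le k\le n/2$. In the first, which has generic real data, recomputing the exact regret after one cost change takes $k$ arithmetic operations despite unlimited preprocessing. In the second, the data have $O(\log n)$ bits, but the optimal regret is a fraction with $\Omega(nk\log n)$ bits.

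**Keywords:** network interdiction problem; upgrading edges; tree; weighted $l_\infty$ norm; minmax regret; lower bound

**MSC:** 90C27; 90C47; 68Q17

## 1. Introduction

In shortest-path interdiction by upgrading edges, an attacker pays to lengthen edges so that every route of an opponent becomes long. Fulkerson and Harding [2] studied this problem with linear costs. Zhang et al. [3] treated root–leaf paths of trees under the weighted $l_1$ norm. Li et al. [4] introduced double interdiction, which involves both the shortest root–leaf distance and the sum of all root–leaf distances.

Under the weighted $l_\infty$ norm, Li et al. [5] handled the sum constraint alone in $O(n\log n)$ time. Zhang and Li [1] obtained the same bound for the shortest-distance constraint and for both constraints together. The later work [6] on an inverse optimal value problem uses their algorithm with that bound. Among the directions proposed in [1] are robust variants in which upgrade costs are uncertain. We ask whether the bound $O(n\log n)$ can be improved, and whether an improvement survives such uncertainty.

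Let $T=(V,E)$ be a rooted tree with $n$ edges, height $h$ and leaf set $Y$. Write $P_v$ for the path from the root to $v$, $Q(e)$ for the set of leaves below $e$, and $q(e):=|Q(e)|$. Each edge has a weight $w(e)\ge0$, an upper bound $u(e)\ge w(e)$ and a cost $c(e)>0$. Let $X$ be the set of upgrade schemes $x$ satisfying

$$
\begin{aligned}
&(w+x)(P_t)\ge D,\quad t\in Y, &&(1)\\
&\textstyle\sum_{t\in Y}(w+x)(P_t)\ge B, &&(2)\\
&0\le x(e)\le u(e)-w(e),\quad e\in E. &&(3)
\end{aligned}
$$

We assume $X\neq\emptyset$, which can be checked in $O(n)$ time. The double interdiction problem of [1] is

$$
(\mathrm{MCDSPIT}_\infty)\qquad \mathrm{OPT}(c):=\min_{x\in X}\ \max_{e\in E}c(e)x(e).
$$

The single interdiction problem MCSPIT$_\infty$ is the case $B=0$.

For uncertain costs we use the minmax regret criterion [7]. Each edge of a set $U$ of $k$ edges has a cost interval $[c^-(e),c^+(e)]$ with $0<c^-(e)\le c^+(e)$. For $e\notin U$, both endpoints equal the known cost. The scheme must be chosen before the costs are revealed:

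$$
(\mathrm{RMCDSPIT}_\infty)\qquad R^*:=\min_{x\in X}\ \max_{c^-\le c\le c^+}\Big(\max_{e\in E}c(e)x(e)-\mathrm{OPT}(c)\Big).
$$

The case $B=0$ is denoted by RMCSPIT$_\infty$. Solving a problem means returning its optimal value and an optimal scheme. As in [1], arithmetic operations and comparisons take unit time.

Table 1 lists the main results. The problems of [1] turn out to have linear complexity, so all our superlinear lower bounds concern the regret versions. Uncertainty also separates single from double interdiction. On a tree of bounded height with all costs uncertain, the former takes $\Theta(n)$ time and the latter $\Theta(n\log n)$.

**Table 1.** Complexity of interdiction on trees with the weighted $l_\infty$ norm. Lower bounds refer to computation trees.

| Problem | Bound from earlier methods | This paper | Sections |
|---|---|---|---|
| MCSPIT$_\infty$, MCDSPIT$_\infty$ | $O(n\log n)$ [1] | $\Theta(n)$ | 2 |
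| RMCSPIT$_\infty$ | $O((k+1)n\log n)$, combining [1,8] | $\Theta(n\log(\min\{k,h\}+2))$ in the worst case | 3, 4 |
| RMCDSPIT$_\infty$ | $O((k+1)n\log n)$, combining [1,8] | $\Theta(n\log(k+2))$ on every tree | 3, 5 |

Several of our tools are known. Averbakh [8] reduced regret versions of minimax problems to one ordinary instance per uncertain coefficient, and Lemma 3 adapts his argument. He also gave algorithms for regret versions of linear resource allocation problems [9], which are close to the case where $T$ is a path. Section 2 uses the prune-and-search method of Megiddo [10] and Dyer [11], in the spirit of the linear-time parametric search of Fernández-Baca and Slutzki [12]. We claim no new method there. The main contributions are the simultaneous solution of all the instances in Averbakh's reduction and the lower bounds. We know of no earlier superlinear lower bound for these problems.

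Section 2 treats known costs, and Section 3 treats uncertain costs. Sections 4 and 5 prove the lower bounds for single and double interdiction. Section 6 concludes.

## 2. Solving the Problems MCSPIT$_\infty$ and MCDSPIT$_\infty$

For real $M$, define
$$g_e(M):=\min\{w(e)+M/c(e),\,u(e)\},\qquad d_v(M):=\sum_{e\in P_v}g_e(M).$$
A budget $M\ge0$ allows edge $e$ to reach weight $g_e(M)$ and no more. Hence, as observed in [1], $\mathrm{OPT}(c)$ is the least $M\ge0$ with
$$\min_{t\in Y}d_t(M)\ge D\qquad\text{and}\qquad\sum_{e\in E}q(e)g_e(M)\ge B.\tag{4}$$

**Definition 1.** A function is *admissible* if it has the form $b+\sum_j\sigma_j\min\{M,\tau_j\}$, with finitely many terms and all $\sigma_j>0$. The numbers $\tau_j$ are its *kinks*. In the *threshold problem*, each edge of a rooted tree carries an admissible function $g_e$. We seek the least $M^*\ge0$ at which $F:=\min_t d_t$ is at least a given target $D$, assuming that one exists.

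Admissible functions are exactly the concave piecewise linear functions that are eventually constant. They are nondecreasing and are closed under sums and minima. Both conditions in (4) give threshold problems: the second uses a path carrying the functions $q(e)g_e$, with target $B$.

Suppose $F(0)<D$. We maintain a *bracket* $(\alpha,\beta]$ with $F(\alpha)<D\le F(\beta)$. Initially $\alpha=0$ and $\beta$ is the largest kink. To *probe* $M\in(\alpha,\beta)$ is to evaluate $F(M)$ and replace the appropriate endpoint by $M$.

A kink is *live* if it lies in $(\alpha,\beta)$. On the bracket, we store each edge function as an affine function plus its live terms. We also suppress every nonroot vertex with one child, adding the functions on its two edges. With $r$ leaves and $\kappa$ live kinks, there are then at most $2r$ edges, and a probe takes $O(r+\kappa)$ time.

**Lemma 1.** *Unless $r=1$ and $\kappa=0$, we can reduce $r+\kappa$ by at least $(r+\kappa)/27$ in $O(r+\kappa)$ time, preserving $F$ on the new bracket.*

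**Proof.** (1) Suppose $\kappa\ge r/8$. Probe the median live kink, found by linear-time selection. At least $\kappa/2\ge(r+\kappa)/18$ kinks cease to be live.

(2) Suppose $\kappa<r/8$, so that $r\ge2$. List the leaves in depth-first order and form the pairs $(t_1,t_2),(t_3,t_4),\dots$. There are at least $r/3$ pairs.

An edge $e$ lies on the path joining a pair exactly when $Q(e)$ contains just one of its leaves. Since $Q(e)$ is an interval of the list, this happens for at most two pairs. Thus the joining paths have total length $O(r)$, and at least $r/3-2\kappa>r/12$ of them contain no live kink.

For each such pair $(s,t)$, the difference $d_s-d_t$ is affine on $[\alpha,\beta]$. Collect the points of $(\alpha,\beta)$ where these differences change sign, and probe their median if there are any. For at least half of these pairs, one function is now at least the other throughout the bracket. Delete the leaf with the larger function, together with any edges that no longer lead to a remaining leaf. This preserves $F$ on the bracket and removes at least $r/24\ge(r+\kappa)/27$ leaves. □

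**Algorithm 1.** MCDSPIT$_\infty(T,w,u,c,D,B)$

*Output:* an optimal scheme $x$ and its cost $M$.

1. Form the two threshold problems in (4).
2. For each of them, take the answer $0$ if the target is met at $0$. Otherwise, apply Lemma 1 until $r=1$ and $\kappa=0$, and solve the remaining linear equation.
3. Let $M$ be the larger answer. Return $x(e):=g_e(M)-w(e)$ and $M$.

**Theorem 1.** *A threshold problem can be solved in time linear in its number of edges and kinks. In particular, Algorithm 1 solves MCSPIT$_\infty$ and MCDSPIT$_\infty$ in $O(n)$ time.*

**Proof.** By Lemma 1, the times of the rounds are bounded by a geometric series. The conditions in (4) are monotone in $M$, so the larger answer is $\mathrm{OPT}(c)$. □

This is optimal, since a scheme has $n$ entries. We will also need a version for functions that have already been sorted.

**Lemma 2.** *Suppose a threshold problem has $N$ edges, and each edge function has $O(\gamma)$ pieces stored in a sorted array, where $\gamma\ge2$. Then it can be solved in $O(N\log^2\gamma)$ time.*

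**Proof.** For each edge with live kinks, find its middle live kink and weight it by the number of live kinks on that edge. Probe the weighted median of these points. Using binary searches, this takes $O(N\log\gamma)$ time, and it removes at least a quarter of the live kinks. After $O(\log\gamma)$ rounds, at most $N$ remain. Finish by repeated use of Lemma 1. □

## 3. Solving the Problems RMCSPIT$_\infty$ and RMCDSPIT$_\infty$

Let $c^e$ equal $c^+$ on $e$ and $c^-$ elsewhere. Put $M_e:=\mathrm{OPT}(c^e)$ and $M_0:=\mathrm{OPT}(c^-)$. Note that $M_e=M_0$ for $e\notin U$.

**Lemma 3.** *The maximum regret of $x\in X$ is $\max_e\big(c^+(e)x(e)-M_e\big)$. Consequently, $R^*$ is the least $R\ge0$ for which*
$$x_R(e):=\min\Big\{\frac{M_e+R}{c^+(e)},\ u(e)-w(e)\Big\}\tag{5}$$
*belongs to $X$, and $x_{R^*}$ is optimal.*

**Proof.** The scenarios $c^e$ show that the maximum regret is at least the stated quantity.

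Conversely, take a scenario $c$ and an edge $e$ maximizing $c(e)x(e)$. Put $\lambda:=c^+(e)/c(e)\ge1$. Since $c^e\le\lambda c$, we have $M_e\le\lambda\,\mathrm{OPT}(c)$. Hence
$$c^+(e)x(e)-M_e\ \ge\ \lambda\big(c(e)x(e)-\mathrm{OPT}(c)\big)\ \ge\ c(e)x(e)-\mathrm{OPT}(c),$$
where the last step uses that regret is nonnegative.

Thus $x\in X$ has maximum regret at most $R$ exactly when $x\le x_R$. The remaining claims follow because (1) and (2) are monotone in $x$. □

It remains to compute the $k$ values $M_e$ together. In this section, $g_e$ and $d_v$ use the costs $c^-$, while $g_e^+$ uses $c^+(e)$. Define
$$G_v:=\min_{t\text{ a leaf below }v}(d_t-d_v),$$
with $G_v=0$ if $v$ is a leaf. For $e=(v,v')\in U$, where $v$ is the parent, let $\theta_e$ be the least $M\ge0$ with
$$d_v(M)+g_e^+(M)+G_{v'}(M)\ge D.\tag{6}$$
Let $\theta'_e$ be the corresponding value for the path representing the sum constraint. We have $M_e\ge M_0$, and every leaf outside $Q(e)$ meets its target at budget $M_0$ in scenario $c^e$. Therefore
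$$M_e=\max\{M_0,\theta_e,\theta'_e\}.\tag{7}$$

We use the following result of Overmars and van Leeuwen [13], stated in dual form. Suppose two lower envelopes of lines are stored in balanced search trees, and every slope of one exceeds every slope of the other. Then their joint lower envelope can be formed in logarithmic time. The merging bound below is of the type obtained for sorted lists by Brown and Tarjan [14].

**Lemma 4.** *On a tree with $m$ edges, each with at most one kink, search trees for the functions $G_v$ can be produced successively, from the leaves upward, in total time $O(m\log(m+1))$.*

**Proof.** Store an envelope in a balanced search tree ordered by slope, supporting split and join. Each line is stored with the interval on which it is minimal. An affine function to be added to a whole subtree is recorded at the root of that subtree and pushed down when visited. We need two operations.

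(1) To add $g_e$, split the envelope at the kink of $g_e$, add an affine function to each part, and join the parts. This takes logarithmic time and creates at most one line. By induction, a union of branches with $m'\ge1$ edges has an envelope with at most $2m'$ lines.

(2) To take the minimum of envelopes with $a$ and $b$ lines, split both at the slope of the middle line of the first. Of two lines with this slope, keep the lower. Recursively merge the steeper parts and the flatter parts, stopping when the part from the first envelope is empty. Combine the two results and the middle line by [13].

At depth $j\le\log_2a$ there are at most $2^j$ nontrivial calls, of total size at most $a+b$. By concavity of the logarithm, operation (2) takes time
$$O\Big(\sum_{j\le\log_2a}2^j\Big(1+\log\frac{a+b}{2^j}\Big)\Big)=O\Big(a+a\log\frac{a+b}{a}\Big).$$
For two unions of branches with $m_1\le m_2$ edges, this is $O\big(\log\binom{m_1+m_2}{m_1}\big)$. The product of these binomial coefficients over all merges is at most $m!$, which proves the bound. □

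**Lemma 5.** *For $\gamma\ge2$, the values $\theta_e$ for all $e\in U$ with at most $\gamma$ edges below them can be computed in $O(n\log(\gamma+h))$ time.*

**Proof.** Traverse $T$ depth first, applying Lemma 4 inside the maximal subtrees with at most $\gamma$ edges. Keep the kinks of the current root path in another balanced search tree, with subtree sums of $\sigma_j$ and $\sigma_j\tau_j$. On returning along $e=(v,v')$, we then have search trees for $f_1:=d_v+g_e^+$ and $f_2:=G_{v'}$. A descent in either tree gives the function value at each visited kink in constant time.

First check whether $\theta_e=0$. If not, descend both trees together. Let $y_1,y_2$ be the current kinks, and assume $y_1\le y_2$; the other case is symmetric.

- If $f_1(y_1)+f_2(y_2)\ge D$, then monotonicity gives $\theta_e\le y_2$.
- Otherwise, $f_1(y_1)+f_2(y_1)<D$, so $\theta_e>y_1$.

In either case one descent advances. Once a descent ends, we know an interval containing $\theta_e$ on which that function is affine. Each remaining kink can then be compared with $\theta_e$ in constant time. A linear equation finally gives $\theta_e$. The time per edge is $O(\log(\gamma+h))$. □

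To replace $\log n$ by $\log\min\{k,h\}$, we precompute envelopes of small groups, as in Chan's convex hull algorithm [15]. The groups come from a tree partition in the style of Frederickson [16].

**Lemma 6.** *All values $\theta_e$, $e\in U$, can be computed in $O(n\log\lambda)$ time, where $\lambda:=\min\{k,h\}+2$.*

**Proof.** Put $\gamma:=\lambda^3$. If $\gamma\ge n$, apply Lemma 5. Assume from now on that $\gamma<n$.

(1) *Selecting the remaining edges.* If $h\le k$, apply Lemma 5, and let $U'$ consist of the edges of $U$ with more than $\gamma$ edges below them. The lowest edges of $U'$ have disjoint subtrees, so $|U'|\le hn/\gamma$. If $k<h$, put $U':=U$. In both cases, $|U'|\le n/\lambda^2$, and every root–leaf path contains at most $\lambda$ edges of $U'$.

(2) *Compressing the tree.* Make $T$ binary by adding at most $n$ edges carrying the zero function. Mark the root and the endpoints of the edges in $U'$. Working upward, also mark a vertex whenever the part of its subtree not yet cut off by marks has at least $\gamma$ vertices. Finally, close the marked set under lowest common ancestors, which at most doubles it. There are $O(n/\lambda^2)$ marked vertices.

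Each component of unmarked vertices has fewer than $\gamma$ vertices and hangs from one marked vertex $y$. By the closure property, it has at most one marked vertex $z$ directly below it. Since the tree is binary, there are $O(n/\lambda^2)$ components. Replace each component and its incident edges by:

- an edge $(y,z)$ carrying $d_z-d_y$, if $z$ exists;
- a leaf edge at $y$ carrying $\min_t(d_t-d_y)$, taken over the leaves $t$ of $T$ in the component, if there are any.

These functions have $O(\gamma)$ pieces. By Lemma 4, all of them can be written in sorted arrays in $O(n\log\gamma)$ time. The compressed tree has $N=O(n/\lambda^2)$ edges and preserves (6) for every $e\in U'$.

(3) *Solving the remaining problems.* For $e\in U'$, condition (6) is a threshold problem on the root path to $e$, the edge $e$, and the compressed subtree below $e$. These subtrees have at most $\lambda N$ edges in total.

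If $h\le k$, use the original root paths, which have total length at most $\lambda|U'|$. Otherwise, use the compressed root paths, which have total length at most $kN\le\lambda N$. Lemma 2 solves all these problems in $O((n/\lambda)\log^2\gamma)=O(n)$ time. □

**Algorithm 2.** RMCDSPIT$_\infty(T,w,u,c^-,c^+,D,B)$

*Output:* an optimal scheme and its maximum regret $R^*$.

1. Compute $M_0$ by Algorithm 1.
2. Compute the values $\theta_e$ by Lemma 6.
3. If $B\le0$, set all $\theta'_e:=0$. Otherwise, compute them by Lemma 6 on the path representing the sum constraint.
4. Obtain $M_e$ from (7) for $e\in U$, and set $M_e:=M_0$ elsewhere. Put $w'(e):=\min\{u(e),\,w(e)+M_e/c^+(e)\}$.
5. Let $R^*$ be the cost returned by Algorithm 1 for $(T,w',u,c^+,D,B)$. Return $x_{R^*}$ and $R^*$.

**Theorem 2.** *Algorithm 2 solves RMCSPIT$_\infty$ in $O(n\log(\min\{k,h\}+2))$ time and RMCDSPIT$_\infty$ in $O(n\log(k+2))$ time.*

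**Proof.** For $R\ge0$, we have $\min\{u(e),w'(e)+R/c^+(e)\}=w(e)+x_R(e)$. Correctness therefore follows from Lemma 3. The running times follow from Theorem 1 and Lemma 6. □

## 4. A Lower Bound for the Problem RMCSPIT$_\infty$

Fix $T$ and $U$, so that the input consists of the numerical data. A *computation tree* has arithmetic nodes and test nodes. An arithmetic node applies $+,-,\times$ or $\div$ to inputs, real constants or earlier results. A leaf returns computed values. The tree is *algebraic* if each test compares a computed value with zero. For fixed $T$ and $U$, our algorithms and those of [1] are of this form.

Ben-Or [17] proved that an algebraic computation tree deciding membership in a set $W\subseteq\mathbb R^N$ with $C$ connected components has depth at least $c_1\log C-c_2N$, for absolute constants $c_1,c_2>0$. Our construction is related to the lower bound for convex hulls with few vertices [18]. The additional task is to make the single number $R^*$ detect a change in any one of many scenarios.

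A *broom* consists of a path from the root, called the handle, and leaf edges attached to the end of that path.

**Theorem 3.** *There is a constant $m_0$ such that the following holds for $m_0\le m\le n/4$. Let $T$ be the broom with $n$ edges whose handle $U$ has $m$ edges. Every algebraic computation tree that computes the optimal value of RMCSPIT$_\infty$ on $T$ with relative error at most $(10m)^{-6}$ has depth $\Omega(n\log m)$.*

**Proof.** (1) *The instances.* For $1\le i\le m$, put
$$\eta:=\frac1{100m^2},\qquad\rho_i:=1+4i\eta,\qquad p_i:=\rho_i^2-1,\qquad p:=\sum_{i=1}^mp_i.$$
Then $8\eta\le p_i\le9m\eta$ and $p\le0.09$. Set $D:=2$. The $i$th handle edge has $w=0$, $u=2$ and cost interval $[m-1,\,1/p_i]$.

One special leaf edge has $w=u=7/4$ and $c=1$. Every other leaf edge has a parameter $\tau\in[1,1.1]$ and data
$$w=2-\tau,\qquad u=2,\qquad c=1/\tau^2.$$
Of these edges, $m+1$ have the fixed *reference parameters* $1+(4j+2)\eta$ for $0\le j\le m$. The other $N:=n-2m-2$ parameters are free. An upper bound of $2$ never affects whether a path reaches length $2$, so these bounds can be ignored.

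(2) *The optimal regret.* Let $M_i$ be the value $M_e$ for the $i$th handle edge. In its scenario, budget $M$ gives the handle length $(1+p_i)M=\rho_i^2M$. A leaf with parameter $\tau$ therefore requires
$$M\ge\psi_i(\tau):=\frac{\tau}{\rho_i^2+\tau^2}=\frac1{2\rho_i}-\frac{(\tau-\rho_i)^2}{2\rho_i(\rho_i^2+\tau^2)}.\tag{8}$$
The special leaf requires only $M\ge1/(4\rho_i^2)$, whereas $\psi_i(\tau)>1/4$. Thus $M_i$ is the maximum of $\psi_i$ over the parameters present, and $M_i\le1/2$.

Under the scheme (5), the special leaf meets its target exactly when $\sum_ip_i(M_i+R)\ge1/4$. This forces $R\ge1/(4p)-1/2>1$. For such $R$, every other leaf edge reaches weight $2$ by itself. Lemma 3 gives
$$R^*=\frac1p\Big(\frac14-\sum_ip_iM_i\Big).\tag{9}$$

(3) *The gap.* If every free parameter is a reference parameter, then $R^*$ has a fixed value $R_0$, with $1<R_0\le1/(4p)$.

Suppose instead that some free parameter equals $\rho_i$. All reference parameters are at distance at least $2\eta$ from $\rho_i$, and the last denominator in (8) is less than $8$. Hence $M_i$ rises by at least $\eta^2/2$, while no $M_j$ falls. By (9),
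$$R^*\le R_0-4\eta^3/p\le(1-16\eta^3)R_0.$$

(4) *Counting components.* The allowed relative error is $\eta^3$. Let $W\subseteq[1,1.1]^N$ consist of the vectors of free parameters for which the algorithm returns at least $(1-\eta^3)R_0$.

By (3), $W$ contains all $(m+1)^N$ vectors of reference parameters. It contains no vector with a coordinate equal to any $\rho_i$. Since the numbers $\rho_i$ separate consecutive reference parameters, $W$ has at least $(m+1)^N$ components.

Membership in $W$ is decided by the algorithm and $O(n)$ further steps. By Ben-Or's theorem, its depth is at least $c_1N\log(m+1)-O(n)$. This is $\Omega(n\log m)$ when $m_0$ is large enough. □

**Corollary 1.** *Let $0\le k\le n$ and $1\le h\le n$. For trees with $n$ edges, height at most $h$ and at most $k$ uncertain costs, RMCSPIT$_\infty$ has worst-case complexity $\Theta(n\log(\min\{k,h\}+2))$ in the algebraic computation tree model.*

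**Proof.** Apply Theorem 2, and Theorem 3 with $m=\min\{k,h-1,\lfloor n/4\rfloor\}$. If $m<m_0$, the claimed bound is $\Theta(n)$, and producing a scheme already takes $\Omega(n)$ steps. □

## 5. Lower Bounds for the Problem RMCDSPIT$_\infty$

The sum constraint allows us to construct hard instances on every tree. All three results of this section come from one family.

Fix any $T$ and any $U=\{e_1,\dots,e_k\}$ with $k\ge2$. Choose $p_i>0$ for $1\le i\le k$. For each $f\notin U$, choose $s_f>0$ and $0\le a_f\le s_f$. Put $p:=\sum_ip_i$ and $a:=\sum_fa_f$, and require $a+2p\le1$. Set $w:=0$, $D:=0$, $B:=1$, and
$$
u(e_i):=\frac1{q(e_i)},\quad c^-(e_i):=q(e_i),\quad c^+(e_i):=\frac{q(e_i)}{p_i},\qquad u(f):=\frac{a_f}{q(f)},\quad c(f):=\frac{q(f)}{s_f}.
$$

If $T$ is a path, we may instead set $D=1$ and $B=0$. The results of this section therefore also hold for RMCSPIT$_\infty$ on paths.

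**Lemma 7.** *In these instances, $M_i:=M_{e_i}$ is less than $1$ and is the unique root of*
$$(k-1+p_i)M+\sum_{f\notin U}\min\{s_fM,a_f\}=1.\tag{10}$$
*Moreover,*
$$R^*=\frac1p\Big(1-a-\sum_ip_iM_i\Big).\tag{11}$$

**Proof.** The left side of (10) is strictly increasing. It equals $0$ at $M=0$ and exceeds $1$ at $M=1$. For $0\le M\le1$, it is the sum of the root–leaf distances at budget $M$ in scenario $c^{e_i}$. This proves the first claim.

Let $R_1$ be the right side of (11). Under $x_R$, the sum of the distances is at most $a+\sum_ip_i(M_i+R)$, which is less than $1$ for $R<R_1$.

We have $R_1\ge(1-a-p)/p\ge1$. Hence every edge outside $U$ reaches its upper bound under $x_{R_1}$. Also, $p_i(M_i+R_1)\le1$ for every $i$, since these terms sum to $1-a$. The sum of the distances under $x_{R_1}$ is therefore exactly $1$. Now apply Lemma 3. □

For the next two theorems, a test may ask *any* yes-or-no question about the input. A randomized algorithm is a probability distribution over countably many such computation trees.

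**Theorem 4.** *Let $T$ be any tree with $n$ edges, and let $U$ be any set of $k$ edges, where $2\le k\le n/2$. Suppose that a randomized algorithm makes at most $d$ tests and, on every input, returns the exact optimal value of RMCDSPIT$_\infty$ with probability at least $1/2$. Then*
$$d\ge(n-k)\log_2(k+1)-1.$$

**Proof.** (1) *Many formulas occur.* Take $p_1>\dots>p_k>0$ with $p<1/2$. Put $\mu_i:=1/(k-1+p_i)$, $\mu_0:=0$ and $\mu_{k+1}:=1$. By (10), $|M_i-\mu_i|\le a$.

For a map $\varphi:E\setminus U\to\{0,\dots,k\}$, choose each ratio $a_f/s_f$ in $(\mu_{\varphi(f)},\mu_{\varphi(f)+1})$. Then scale down all pairs $(s_f,a_f)$ until $a+2p<1$ and every ratio is at distance more than $a$ from every $\mu_i$. These strict inequalities define a nonempty open set $O_\varphi$ of parameter vectors $\big((p_i),(s_f),(a_f)\big)$.

On $O_\varphi$, we have $a_f/s_f>M_i$ exactly when $\varphi(f)\ge i$. Therefore
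$$M_i=\frac{1-\sum_{\varphi(f)<i}a_f}{L_i},\qquad L_i:=k-1+p_i+\sum_{\varphi(f)\ge i}s_f.$$
Substitution in (11) shows that $R^*$ agrees on $O_\varphi$ with a rational function $R_\varphi$ of the parameters.

(2) *The formulas are distinct.* The polynomials $p,L_1,\dots,L_k$ have degree one and are pairwise nonproportional. The factor $L_i$ occurs in the denominator of exactly one term of (11), and it does not divide the numerator of that term. Thus the reduced denominator of $R_\varphi$ is divisible by every $L_i$ and divides $pL_1\cdots L_k$.

Among its irreducible factors, $L_i$ is the only one that involves $p_i$ and no other $p_j$. Hence $R_\varphi$ determines every set $\{f:\varphi(f)\ge i\}$, and so determines $\varphi$.

(3) *Each leaf supplies at most one formula.* The constants in all the computation trees generate a countable field $K$. In each $O_\varphi$, choose a point $\xi_\varphi$ whose coordinates are algebraically independent over $K$.

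The input data are rational functions of the parameters. The value returned at the leaf reached by $\xi_\varphi$ is therefore given by a rational function over $K$ that depends only on that leaf. If the value is correct at $\xi_\varphi$, algebraic independence forces this function to be $R_\varphi$. By (2), each leaf answers correctly for at most one of the chosen points.

Each tree has at most $2^d$ leaves. Averaging over the $(k+1)^{n-k}$ points gives $2^d\ge\frac12(k+1)^{n-k}$. □

**Corollary 2.** *For every tree with $n$ edges and every set of $k$ edges with interval costs, RMCDSPIT$_\infty$ has complexity $\Theta(n\log(k+2))$ in the computation tree model.*

**Proof.** Combine Theorems 2 and 4. If $k>n/2$, use only $\lfloor n/2\rfloor$ edges of $U$ and give the others intervals of length zero. If $k\le1$, the size of the output gives the lower bound. □

We next consider recomputing the optimum after a single cost changes. The proof uses the transcendence degree argument of Motzkin and Belaga for polynomial evaluation with preprocessing; see [19].

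**Theorem 5.** *Let $T$ be any tree, let $|U|=k\ge2$, and let $f_0\notin U$. There are real values for all data other than $c(f_0)$ with the following property. Consider any computation tree that receives $c(f_0)$ and returns the exact optimal value of RMCDSPIT$_\infty$, and whose constants may depend arbitrarily on the fixed data. For all but countably many $c(f_0)\in[q(f_0),2q(f_0)]$, it performs at least $k$ arithmetic operations.*

**Proof.** Choose $p_1,\dots,p_k$ algebraically independent over $\mathbb Q$, with $p\le1/4$. Set $a_{f_0}:=1/2$ and $s_{f_0}:=z\in[1/2,1]$, so that $c(f_0)=q(f_0)/z$. For the other edges outside $U$, set $a_f:=0$ and $s_f:=1$.

Since $z/(k-1+p_i+z)<1/2$, Lemma 7 gives
$$R^*(z)=\frac1p\Big(\frac12-\sum_{i=1}^k\frac{p_i}{z+k-1+p_i}\Big).\tag{12}$$

Consider a computation path with $\ell$ arithmetic operations. Regard any result obtained from constants alone as a new constant. Every remaining operation has at most one constant operand. If the output is not constant, it is therefore a rational function of $z$ over a field of transcendence degree at most $\ell$.

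If this function equals (12), then its poles $1-k-p_i$ are algebraic over that field, so $\ell\ge k$. A path with fewer than $k$ operations is thus correct for only finitely many $z$. There are only countably many paths. □

In particular, when $k=\Omega(n)$, no exact dynamic algorithm in this model beats a fresh run of Algorithm 2 by more than a factor $O(\log n)$ in the worst case.

Finally, we count bits instead of arithmetic operations.

**Theorem 6.** *Let $T$ be any tree with $n\ge6$ edges, and let $U$ be any set of $k$ edges, where $2\le k\le n/2$. There is an instance of RMCDSPIT$_\infty$ whose data are fractions with $O(\log n)$ bits and whose optimal value has a reduced denominator with $\Omega(nk\log n)$ bits.*

**Proof.** Set $p_i:=1/(4n+i)$ and $s_f:=a_f:=1/\pi_f$, where the $\pi_f$ are the first $n-k$ primes above $5n^2$. These primes are at most $n^{O(1)}$, and $a+2p\le1$.

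Write $k-1+a=y/z$ in lowest terms. Then $z=\prod_f\pi_f\ge n^n$. Since $M_i<1$, Equation (10) gives
$$p_iM_i=\frac z{H_i},\qquad H_i:=(4n+i)y+z.$$
Each $H_i$ is coprime to both $y$ and $z$. For $i\ne j$, it follows that $\gcd(H_i,H_j)$ divides $i-j$, and hence divides $k!$. Put
$$H_i':=\frac{H_i}{\gcd(H_i,k!)}\ge\frac z{k!}\ge n^{n/2}.$$

Suppose a prime divides $H_i'$. Its exponent in $H_i$ exceeds its exponent in $k!$, whereas its exponent in every other $H_j$ does not. Consequently, the $H_i'$ are pairwise coprime, and their product divides the reduced denominator of $\sum_iz^2/H_i$.

By (11), this sum equals $z(1-a)-zpR^*$. The number $z(1-a)$ is an integer, and the denominator of $p$ is at most $(5n)^k$. The denominator of $R^*$ is therefore at least $\big(n^{n/2}/(5n)\big)^k$. □

The order in Theorem 6 is best possible. With $O(\log n)$-bit data, each $\mathrm{OPT}(c^e)$ is zero or solves a linear equation whose coefficients are sums of $O(n)$ short fractions. It thus has $O(n\log n)$ bits. By (5), $R^*$ is zero or solves a similar equation involving at most $k+1$ such optima, so it has $O(nk\log n)$ bits.

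## 6. Conclusions and Further Research

The $O(n\log n)$ bounds of Zhang and Li improve to $O(n)$ when costs are known. Under interval costs and minmax regret, a logarithmic factor returns in the computation tree model. It is $\log(\min\{k,h\}+2)$ for single interdiction in the worst case, and $\log(k+2)$ for double interdiction on every tree. When half of the costs are uncertain, one exact update can require linearly many operations, and the optimal value can require $\Omega(n^2\log n)$ bits as a fraction.

These results are worst-case bounds, and we report no computational experiments. Theorems 4–6 concern exact values, while Theorem 3 permits only a small relative error. It remains open whether the optimal regret can be approximated within a constant factor in linear time. It would also be useful to know whether Theorem 2 has an analogue for series–parallel graphs.
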